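# Hölder stability of complementarity problems for convex hulls of polyhedral multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multivalued complementarity problem for the pointwise convex hull of $k+1$ polyhedral multifunctions $\Phi_0,\dots,\Phi_k$ with nonempty compact convex values. Such a hull need not be polyhedral, and the upper Lipschitz estimates for polyhedral problems already fail for two positive $2\times2$ matrices. Suppose that $\Phi_i-\Phi_0$ takes values in a subspace $V_i$. Let $N$ be the largest product of the numbers $\max\{1,\dim W_i\}$ over independent subspaces $W_i\subseteq V_i$. We prove that, on bounded sets, the worst-case Hölder exponent $1/D$ of the solution mapping satisfies $N/2\le D\le 2\cdot71^kN$. The upper bound cannot hold without a factor exponential in $k$. For two generators $D=N$, so the sharp exponent for two unrestricted generators in $\mathbb R^n$ is $1/n$. For homogeneous problems with trivial complementarity kernel, the estimates also hold when all the data are perturbed.

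**Keywords:** Multivalued complementarity problem; Polyhedral multifunction; Convex hull; Hölder stability; Łojasiewicz inequality

## 1. Introduction

Let $\Phi,\Psi:\mathbb R^n_+\rightrightarrows\mathbb R^n$ be multifunctions and let $q\in\mathbb R^n$. The multivalued complementarity problem [1] is to

$$\text{find } x\ge0,\ y\in\Phi(x),\ r\in\Psi(x):\quad y+r+q\ge0,\quad \langle y+r+q,x\rangle=0. \tag{MCP}$$

We write $\mathrm{SOL}(q,\Phi,\Psi)$ for the set of solutions $x$, or $\mathrm{Sol}(q)$ when the mappings are fixed.

If $\Phi$ and $\Psi$ are polyhedral, that is, their graphs are finite unions of convex polyhedra, then $\mathrm{Sol}$ is upper Lipschitz by Robinson's theorem [2]. López [3, Theorems 29 and 30] extended this estimate to perturbations of a homogeneous $\Phi$, under conditions that keep the solutions bounded. Example 4(f) of [3] lists among the polyhedral mappings the hulls

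$$\Phi(x)=\mathrm{co}\{p_0+L_0x,\dots,p_k+L_kx\}. \tag{1}$$

For such a hull and $\Psi=0$, the set $\mathrm{Sol}(q)$ collects the solutions of all linear complementarity problems with data in a polytope. It is also the weak Pareto solution set of an affine vector variational inequality (see [4, Theorem 2.1]). However, the mappings (1) are not polyhedral in general, and the Lipschitz estimates do not extend to them.

**Example 1.** Let $n=2$, $L_0=\begin{pmatrix}1&1\\1&1\end{pmatrix}$, $L_1=L_0+I$, $p_0=p_1=0$, $\Psi=0$ and $q^0=-(2,2)$. Then

$$\mathrm{Sol}(q^0)=\{x\ge0:x_1+x_2=2\}\cup\{(a,a):2/3\le a\le1\}.$$

For $0<s\le1/2$ put $a=2/(2+s)$ and $x_s=(a+s,a-s)$. Since $(L_0+sI)x_s=(2+s^2,2-s^2)$, we have $x_s\in\mathrm{Sol}(q^0-s^2(1,-1))$. The distance from $x_s$ to $\mathrm{Sol}(q^0)$ is at least $s/2$. Thus no Hölder exponent above $1/2$ is possible, although polyhedrality is the only hypothesis of [3, Theorems 29 and 30] that fails.

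In this paper we measure how much stability remains when (1) is replaced by the hull of any polyhedral mappings with nonempty compact convex values. Let $V=(V_1,\dots,V_k)$ be subspaces containing the differences between the generators and the first one. We show that the worst exponent $1/D(V)$ on bounded sets is governed by a number $N(V)$, defined in Section 2, that depends only on the position of these subspaces:

$$\tfrac12N(V)\le D(V)\le2\cdot71^kN(V),\qquad\text{and}\qquad D(V)=N(V)\ \text{ if } k=1.$$

Without restrictions on the subspaces, $D$ equals $n$ for two generators, and $D^{1/k}$ has order $n/k$ uniformly for $1\le k\le n$. If the number of generators is unrestricted too, the worst value is $2^{\Theta(n)}$. All lower bounds come from hulls of matrices with positive entries.

The existence of some Hölder exponent follows from semialgebraicity; see [5] for results of this kind on polynomial variational inequalities. Explicit exponents follow from the general error bounds of Li, Mordukhovich and Phạm [6] and of Basu and Mohammad-Nezhad [7]. Their denominators are at least exponential in $n$, even for two generators. Linear systems with dependent uncertain coefficients are known to have complicated semialgebraic solution sets [8], but we know of no published matching bounds for their stability.

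Several of our tools are classical. The chains of powers in Section 4 adapt the standard examples for Łojasiewicz exponents (see [7,9]). Lemma 6 uses normalized blow-ups and polar curves, following Lejeune-Jalabert and Teissier [10,11]. Gradient inequalities are turned into error bounds through a Lagrangian, as in [6]. The exchange argument in Lemma 9 is familiar from polymatroid optimization [12].

Section 2 reduces the problem to bilinear systems. Section 3 contains the upper bounds, Section 4 the lower bounds, and Section 5 the stability theorems.

We use the Euclidean norm, with closed unit ball $\mathbb B$. We write $\mathbf 1=(1,\dots,1)$ and $T=\{t\in\mathbb R^k_+:\sum_it_i\le1\}$. Vector inequalities are componentwise.

## 2. Convex hulls of polyhedral multifunctions

Let $\mathcal P$ be the class of polyhedral mappings $\mathbb R^n_+\rightrightarrows\mathbb R^n$ with nonempty compact convex values. These mappings have closed graphs and are bounded on bounded sets [1]. Throughout, $V=(V_1,\dots,V_k)$ is a tuple of linear subspaces of $\mathbb R^n$.

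**Definition 2.** A *hull of type $V$* is a mapping $\Phi(x)=\mathrm{co}\bigcup_{i=0}^k\Phi_i(x)$ whose generators $\Phi_i\in\mathcal P$ satisfy $\Phi_i(x)-\Phi_0(x)\subseteq V_i$ for all $x\ge0$ and $i\ge1$.

Since the generators have convex values,

$$\Phi(x)=\Big\{y_0+\sum_{i=1}^kt_i(y_i-y_0):t\in T,\ y_i\in\Phi_i(x)\Big\}. \tag{2}$$

**Definition 3.** (a) A number $D\ge1$ is *admissible* for $V$ if, for every hull $\Phi$ of type $V$, every $\Psi\in\mathcal P$, every $q^0\in\mathbb R^n$ and every $R>0$, there is $\mu>0$ such that

$$\mathrm{Sol}(q)\cap R\mathbb B\subseteq\mathrm{Sol}(q^0)+\mu\|q-q^0\|^{1/D}\mathbb B\qquad\text{for all } q \text{ near } q^0. \tag{3}$$

The infimum of the admissible numbers is denoted by $D(V)$.

(b) We put

$$N(V)=\max\Big\{\prod_{i=1}^k\max\{1,\dim W_i\}:\ W_i\subseteq V_i \text{ are subspaces whose sum is direct}\Big\}.$$

**Example 4.** (a) Every hull of $k+1$ mappings from $\mathcal P$ has type $V=(\mathbb R^n,\dots,\mathbb R^n)$. For this type, $\lfloor n/k\rfloor^k\le N(V)\le3^{n/3}$. The second inequality holds because $\max\{1,d\}\le3^{d/3}$ for integers $d\ge0$.

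(b) For linear generators $L_i$ one can take $V_i$ to be the range of $L_i-L_0$. If these ranges are nonzero and their sum is direct, then $N(V)=\prod_i\operatorname{rank}(L_i-L_0)$.

(c) If $k=0$, or if all $V_i$ are zero, the hull is polyhedral and $1$ is admissible by [2].

A *bilinear system of type $V$* consists of a polytope $P$, in a space of any dimension, and a mapping

$$F(t,z)=v_0(z)+\sum_{i=1}^kt_iv_i(z),\qquad(t,z)\in T\times P.$$

Here the $v_i$ are affine maps into $\mathbb R^n$, and $v_i(P)\subseteq V_i$ for $i\ge1$.

The system has an *error bound of order $D$* if there are $\mu,\delta>0$ with the following property. Whenever $\|F(t,z)\|\le\delta$, there is a zero $(t',z')\in T\times P$ of $F$ with

$$\|z'-z\|\le\mu\|F(t,z)\|^{1/D}.$$

A system without zeros satisfies this vacuously, by compactness. Hoffman's lemma [13] says that every affine map on a polytope has an error bound of order $1$.

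**Lemma 5.** *If every bilinear system of type $V$ has an error bound of order $D$, then $D$ is admissible for $V$.*

**Proof.** Let $x\in\mathrm{Sol}(q)\cap R\mathbb B$ with $\|q-q^0\|\le1$. By (2) there are $t\in T$ and $z=(x,y_0,\dots,y_k,r,w)$ such that

$$y_i\in\Phi_i(x),\qquad r\in\Psi(x),\qquad x\ge0,\qquad w\ge0,\qquad\langle x,w\rangle=0 \tag{4}$$

and

$$F(t,z):=y_0+r+q^0-w+\sum_it_i(y_i-y_0)=q^0-q.$$

The vector $z$ lies in a fixed box. The points of this box that satisfy (4) form a finite union of polytopes. On each of them $F$ is a bilinear system of type $V$, and the $x$-component of any zero belongs to $\mathrm{Sol}(q^0)$. These finitely many error bounds give (3). $\square$

## 3. Error bounds for bilinear systems

We first bound the exponent in a gradient inequality by a count of solutions.

**Lemma 6.** *Let $f$ be a polynomial on $\mathbb C^p$ and let $D\ge1$ be an integer. Suppose that every system consisting of an equation $f(\zeta)=\varepsilon$ and $p-1$ affine equations in $(\zeta,\nabla f(\zeta))$ has at most $D$ isolated solutions. Then for every compact set $K$ there are $c,\delta>0$ such that*

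$$\|\nabla f(\zeta)\|\ge c|f(\zeta)|^{1-1/D}\qquad\text{whenever }\zeta\in K,\ 0<|f(\zeta)|\le\delta.$$

**Proof.** We may assume that $f$ is not constant. Let $Y$ be the normalization of the closure of the graph of $\zeta\mapsto[\nabla f(\zeta)]$ in $\mathbb C^p\times\mathbb P^{p-1}$. The projection $\pi:Y\to\mathbb C^p$ is proper and surjective, and it is an isomorphism over $\{\nabla f\ne0\}$. We regard $f$ and its partial derivatives as functions on $Y$. Near any point of $Y$, one partial derivative $h$ divides all the others. Hence $\pi^{-1}\{\nabla f=0\}$ is locally the hypersurface $\{h=0\}$.

Let $E$ be an irreducible component of this hypersurface. Since $Y$ is normal, both $Y$ and $E$ are smooth at a general point of $E$. The differential of $f$ vanishes there, so $f$ is constant on $E$.

Suppose that this constant is zero, and let $a$ and $b$ be the orders of $f$ and $h$ along $E$. Near a general point of $E$ we can write $E=\{s=0\}$, and then $f/s^a$ and $h/s^b$ are units. By the chain rule, $h$ divides every derivative of $f$ on $Y$. Thus $b\le a-1$.

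The map $Y\to\mathbb C^p\times\mathbb P^{p-1}$ is finite, so its restriction to $E$ is an immersion at a general point. Therefore $s$, together with some $p-1$ of the functions $\zeta_j$ and $\partial_jf/h$, forms a local coordinate system on $Y$. Fixing those $p-1$ functions gives a disc transversal to $E$. On this disc the equation $f=\varepsilon$ has $a$ distinct roots for small $\varepsilon\ne0$. They project to $a$ isolated solutions of a system of the kind in the statement. Hence $a\le D$, and so

$$Db\le D(a-1)\le(D-1)a.$$

Consequently, $f^{D-1}/h^D$ has no polar divisor through any point of $Y$ at which $f=0$. By normality it is regular at such a point. It follows that $|f|^{D-1}\le C\|\nabla f\|^D$, for some $C$, on a neighborhood of the compact set $\pi^{-1}(K\cap\{f=0\})$. For small $\delta$ this neighborhood contains $\pi^{-1}(K\cap\{|f|\le\delta\})$. $\square$

To count solutions we use two forms of Bézout's theorem.

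- Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. Then the degree of an intersection is at most the product of the degrees [14].
- Consider $l+m$ polynomial equations on $\mathbb C^l\times\mathbb C^m$ of bidegrees at most $(\alpha_j,1)$. The number of their isolated solutions is at most the coefficient of $\tau^l$ in $\prod_j(1+\alpha_j\tau)$ [15].

**Lemma 7.** *Let $X(m,l)$ be the set of all $t\in\mathbb C^l$ and $\lambda,\nu,y_1,\dots,y_l,\xi_1,\dots,\xi_l\in\mathbb C^m$ satisfying*

$$\xi_i=t_i\lambda\quad(1\le i\le l),\qquad\nu=\sum_it_iy_i.$$

*Then $\deg X(m,l)\le\binom{3m+l}{l}$.*

**Proof.** The set is the graph of a polynomial map of $(t,\lambda,y)$, so it is irreducible of dimension $l+m+lm$. Intersect it with that many general affine hyperplanes. After Gaussian elimination, $lm$ of their equations express the $y_i$ as affine functions of $(t,\lambda,\xi,\nu)$, and the other $l+m$ do not contain the $y_i$.

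Now substitute for the $y_i$ and the $\xi_i$. In the unknowns $t$ and $(\lambda,\nu)$, this leaves $l+m$ equations of bidegree at most $(1,1)$ and $m$ equations of bidegree at most $(2,1)$. The coefficient of $\tau^l$ in $(1+\tau)^{l+m}(1+2\tau)^m$ is at most its coefficient in $(1+\tau)^{l+3m}$. $\square$

**Theorem 8.** *Let $\mathcal S$ be a partition of $\{1,\dots,k\}$, and put $n_S=\dim\sum_{i\in S}V_i$ for $S\in\mathcal S$. Every bilinear system of type $V$ has an error bound of order*

$$D=2^{k+1}\prod_{S\in\mathcal S}\binom{3n_S+|S|}{|S|}.$$

**Proof.** Let $\Lambda$ be the unit ball of the $\ell_1$-norm in $\mathbb R^n$, and put

$$f(t,z,\lambda)=\langle\lambda,F(t,z)\rangle,\qquad\rho(t,z)=\|F(t,z)\|_\infty=\max_{\lambda\in\Lambda}f(t,z,\lambda).$$

*Step 1: a gradient inequality on each face.* Fix a face $G$ of $T\times P\times\Lambda$, and restrict $f$ to the complexification of its affine hull. Let $\Pi_S$ be the orthogonal projection onto $U_S=\sum_{i\in S}V_i$. For $S\in\mathcal S$ and $i\in S$, introduce unknowns $\lambda_S,\nu_S,y_i,\xi_i$ in the complexification of $U_S$, and scalar unknowns $g_i$, subject to

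$$\lambda_S=\Pi_S\lambda,\quad y_i=v_i(z),\quad\xi_i=t_i\lambda_S,\quad\nu_S=\sum_{i\in S}t_iy_i,\quad g_i=\langle\lambda,y_i\rangle.$$

These unknowns are polynomial functions of $(t,z,\lambda)$, so adding them preserves isolated solutions. We have $f=\langle\lambda,v_0(z)+\sum_S\nu_S\rangle$ and

$$df=\sum_ig_i\,dt_i+\langle\lambda,dv_0\rangle+\sum_i\langle\xi_i,dv_i\rangle+\Big\langle d\lambda,\ v_0(z)+\sum_S\nu_S\Big\rangle.$$

Thus every partial derivative of the restricted $f$ is affine in the enlarged set of unknowns.

A system as in Lemma 6 therefore becomes an intersection of an affine subspace, $k+1$ quadrics, and one cylinder over $X(n_S,|S|)$ for each $S$. The quadrics are $f=\varepsilon$ and the equations for the $g_i$. By Lemma 7 and Bézout's inequality, there are at most $D$ isolated solutions.

There are finitely many faces, so Lemma 6 gives $c,\delta>0$ such that, for every face $G$,

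$$\|\nabla_Gf\|\ge c|f|^{1-1/D}\qquad\text{on } G\cap\{0<|f|\le\delta\}. \tag{5}$$

Here $\nabla_G$ is the gradient along the affine hull of $G$.

*Step 2: the error bound.* Let $u=(t,z)$ satisfy $\rho(u)\le\delta$. Let $u'$ minimize

$$\rho(\cdot)^{1/D}+\frac{c}{2D}\|\cdot-u\|$$

over $T\times P$. Then $\rho(u')\le\delta$ and $\|u'-u\|\le(2D/c)\rho(u)^{1/D}$. It remains to show that $\rho(u')=0$.

Suppose not. Let $G'$ be the face of $T\times P$ containing $u'$ in its relative interior. Let $\Lambda'$ be the face of $\Lambda$ on which $f(u',\cdot)=\rho(u')$. Minimality gives, for every direction $h$ parallel to $G'$,

$$\max_{\lambda\in\Lambda'}\langle\nabla_{G'}f(u',\lambda),h\rangle\ge-\frac c2\rho(u')^{1-1/D}\|h\|.$$

By the minimax theorem, some $\lambda\in\Lambda'$ satisfies $\|\nabla_{G'}f(u',\lambda)\|\le\frac c2\rho(u')^{1-1/D}$. The gradient along $\Lambda'$ is zero, because $f(u',\cdot)$ is constant on $\Lambda'$. This contradicts (5) for $G=G'\times\Lambda'$. $\square$

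A suitable partition relates this bound to $N(V)$.

**Lemma 9.** *There is a partition $\mathcal S$ with $\prod_{S\in\mathcal S}\binom{3n_S+|S|}{|S|}\le(13e)^kN(V)$.*

**Proof.** Choose subspaces $W_i\subseteq V_i$ with direct sum, whose dimensions $d_i$ maximize $\prod_i(1+d_i)$. Fix a basis of each. We claim that

$$V_i\subseteq\sum_{l:\ d_l\le d_i+1}W_l. \tag{6}$$

Suppose that $v\in V_i$ lies outside this sum. If $v\notin\sum_lW_l$, adjoining $v$ to $W_i$ increases the product. Otherwise the expansion of $v$ involves a basis vector of some $W_l$ with $d_l\ge d_i+2$. Remove that vector and adjoin $v$ to $W_i$. The sum stays direct, and the product increases because $(d_i+2)d_l>(d_i+1)(d_l+1)$. This proves (6).

For $j\ge0$ let $S_j=\{i:2^j\le\max\{1,d_i\}<2^{j+1}\}$, and write $k_j=|S_j|$ and $n_j=n_{S_j}$. The nonempty sets $S_j$ form our partition. By (6), $n_j\le\sum_{l:\,d_l\le2^{j+1}}d_l$. Hence

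$$\sum_j2^{-j}n_j\le\sum_ld_l\sum_{j\ge0:\ 2^{j+1}\ge d_l}2^{-j}\le4k.$$

For every $\theta>0$ we have $\binom ab\le\theta^{-b}(1+\theta)^a\le\theta^{-b}e^{a\theta}$. Taking $\theta=2^{-j}/13$ in the $j$-th factor yields

$$\prod_j\binom{3n_j+k_j}{k_j}\le13^k\,e^{(12k+k)/13}\prod_j2^{jk_j}\le(13e)^kN(V).\qquad\square$$

For one parameter, a direct study of matrix pencils gives the exact order.

**Theorem 10.** *If $k=1$ and $m=\dim V_1\ge1$, every bilinear system of type $V$ has an error bound of order $m$.*

**Proof.** The component of $F$ orthogonal to $V_1$ is an affine function of $z$ alone. If it has no zero on $P$, there is nothing to prove. Otherwise Hoffman's lemma lets us move $z$ by $O(\|F(t,z)\|)$ into the subpolytope on which it vanishes. We may therefore assume that $F$ takes values in $V_1=\mathbb R^m$.

By compactness it suffices to treat $t$ near a given point of $T$, and we translate that point to $0$. Write $F_t=F(t,\cdot)$. For each face $G$ of $P$, write $F_t(z)=A(t)z+b(t)$ in orthonormal coordinates on the affine hull of $G$. The entries of $A$ and $b$ are affine in $t$.

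*Claim.* There is $c>0$ such that, for all small $t\ne0$, every $z\in G$ with $0<\|F_t(z)\|<c|t|^m$ satisfies at least one of

$$\|A(t)^{\mathsf T}F_t(z)\|\ge c|t|^{m-1}\|F_t(z)\|, \tag{7}$$

$$c|t|^{m-1}\|F_0(z)\|\le\|F_t(z)\|. \tag{8}$$

To prove the claim, let $\ell$ be the rank of $A(t)$ for small $t\ne0$. Suppose first that some minor of $[A(t),b(t)]$ of size $\ell+1$ is a nonzero polynomial. It has degree at most $m$ and involves the last column. It is unchanged when $b(t)$ is replaced by $F_t(z)$. Hence $\|F_t(z)\|\ge c|t|^m$ for a suitable $c$, and the claim is vacuous.

Otherwise $F_t(z)$ lies in the range of $A(t)$, and we may assume $\ell\ge1$. The smallest nonzero singular value of $A(t)$ is at least a constant times the absolute value of any minor of size $\ell$. So (7) holds if one such minor vanishes to order at most $m-1$ at $0$.

In the remaining case $\ell=m$, and every minor of $A(t)$ of size $m$ is a constant multiple of $t^m$. Choose a square submatrix $B(t)$ with determinant $\beta t^m$, where $\beta\ne0$. By Cramer's rule,

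$$\operatorname{adj}B(t)\,F_t(z)=p(t)+t^m\omega(z).$$

Here $p$ has degree less than $m$ and does not depend on $z$, while $\omega$ is affine and does not depend on $t$.

If $p\ne0$, the boundedness of $G$ gives $\|F_t(z)\|\ge c|t|^{m-1}$, and the claim is again vacuous. If $p=0$, then $\|\omega(z)\|=O(\|F_t(z)\|/|t|^m)$, and $F_t(z)=B(t)\omega(z)/\beta$ identically in $t$. Therefore $\|F_0(z)\|\le\|F_t(z)\|+O(|t|\,\|\omega(z)\|)$, which gives (8). The claim is proved, and we take one $c$ for all faces.

Now let $z\in P$, and let $\varepsilon=\|F_t(z)\|$ be small. If $\varepsilon\ge c|t|^m$, then $\|F_0(z)\|=O(\varepsilon^{1/m})$, and Hoffman's lemma for $F_0$ gives the required zero.

If $\varepsilon<c|t|^m$, then $\varepsilon/|t|^{m-1}=O(\varepsilon^{1/m})$. Let $z'$ minimize

$$\|F_t(\cdot)\|+\frac c2|t|^{m-1}\|\cdot-z\|$$

over $P$. Then $\|F_t(z')\|\le\varepsilon$ and $\|z'-z\|=O(\varepsilon^{1/m})$. If $F_t(z')=0$, we are done. Otherwise, minimality excludes (7) on the face containing $z'$ in its relative interior. So (8) holds at $z'$, and $\|F_0(z')\|=O(\varepsilon^{1/m})$. Hoffman's lemma for $F_0$ completes the proof. $\square$

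## 4. Lower bounds for copositive mappings

In this section $\Psi=0$ and $\Phi(x)=\{L(t)x:t\in T\}$, where $L(t)$ is affine in $t$ and has positive entries on $T$. The generators are the values of $L$ at the vertices of $T$, with $L_0=L(0)$. Such a mapping is positively homogeneous and strictly copositive, so $\mathrm{SOL}(0,\Phi,0)=\{0\}$.

To prove $D(V)\ge D$, we exhibit $q^0$ and points $x_s\in\mathrm{Sol}(q_s)$ such that, for some $c>0$ and as $s\downarrow0$,

$$x_s\to\mathbf 1,\qquad\|q_s-q^0\|=O(s^D),\qquad\operatorname{dist}(x_s,\mathrm{Sol}(q^0))\ge cs. \tag{9}$$

Only solutions near $\mathbf 1$ matter in the last inequality. Put $u_0(x)=\langle\mathbf 1,x\rangle/n$.

**Lemma 11.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be linearly independent, with $m<n$. Let $g_1,\dots,g_m$ be real functions of $(t,x)$, affine in $t$ and linear in $x$. There are a vector $b>0$ and a number $\eta>0$ such that*

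$$L(t)x=u_0(x)b+\eta\sum_jg_j(t,x)a_j$$

*defines matrices with positive entries on $T$. Moreover, a point $x>0$ belongs to $\mathrm{Sol}(-b-\eta\varepsilon a_m)$ if and only if, for some $t\in T$,*

$$u_0(x)=1,\qquad g_1(t,x)=\dots=g_{m-1}(t,x)=0,\qquad g_m(t,x)=\varepsilon.$$

**Proof.** Choose $b>0$ outside the span of the $a_j$, and then choose $\eta$ small. For $x>0$, complementarity means $L(t)x+q=0$. Compare the coefficients of $b,a_1,\dots,a_m$. $\square$

**Proposition 12.** *Let $W_i\subseteq V_i$ be subspaces whose sum is direct and different from $\mathbb R^n$. Then $D(V)\ge\prod_i\max\{1,\dim W_i\}$.*

**Proof.** Renumber so that $d_i=\dim W_i\ge2$ exactly for $i\le l$. We may assume $l\ge1$. Put $D=d_1\cdots d_l$, and let $a_{i1},\dots,a_{id_i}$ be a basis of $W_i$ for $i\le l$.

Since $\sum_id_i<n$, there are linear functionals $u_{ij}$, for $i\le l$ and $j\le d_i$, that are linearly independent together with $u_0$ and satisfy

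$$u_{i1}(\mathbf 1)=1,\qquad u_{ij}(\mathbf 1)=0\quad(j\ge2).$$

Indeed, take independent functionals vanishing at $\mathbf 1$, and add $u_0$ to the first one in each block. Set $u_{i,d_i+1}=u_{i+1,2}$ for $i<l$, and $u_{l,d_l+1}=0$. Apply Lemma 11 to the vectors $a_{ij}$ and the functions

$$g_{ij}(t,x)=t_iu_{ij}(x)-u_{i,j+1}(x),$$

with $(l,d_l)$ as the last index. The coefficient of $t_i$ in $L(t)$ has range in $W_i$, so the hull has type $V$.

Let $q^0=-b$. A solution for $q^0$ near $\mathbf 1$ satisfies

$$t_i^{d_i}u_{i1}(x)=t_{i+1}u_{i+1,1}(x)\quad(i<l),\qquad t_l^{d_l}u_{l1}(x)=0.$$

All $u_{i1}(x)$ are nonzero. Hence $t_l=\dots=t_1=0$, and so $u_{12}(x)=0$.

For small $s>0$, take $t_1=s$, $t_{i+1}=t_i^{d_i}$ for $i<l$, and $t_i=0$ for $i>l$. Choose $x_s\to\mathbf 1$ with $u_0(x_s)=1$ and $u_{ij}(x_s)=t_i^{j-1}$ for $j\le d_i$. All $g_{ij}$ vanish at $(t,x_s)$ except the last, which equals $s^D$. Since $u_{12}(x_s)=s$, we obtain (9). $\square$

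For two generators the spare dimension in Proposition 12 is not needed.

**Example 13.** Let $n\ge2$, $k=1$ and $V_1=\mathbb R^n$. Take an orthonormal basis $a_1,\dots,a_{n-1}$ of $\mathbf 1^\perp$, put $u_j(x)=\langle a_j,x\rangle$, and fix signs $\sigma_{ij}=\pm1$. For small $\eta>0$, the formula

$$L(t)x=(1+t)u_0(x)\mathbf 1+\eta\sum_{i+j=n+1}\sigma_{ij}u_j(x)a_i+\eta t\sum_{i+j=n}\sigma_{ij}u_j(x)a_i,$$

with $1\le i,j\le n-1$, defines matrices with positive entries. The equation $L(t)x=\mathbf 1$ reads

$$(1+t)u_0=1,\qquad u_{j+1}=\pm tu_j\quad(1\le j\le n-2),\qquad tu_{n-1}=0.$$

It implies $t^{n-1}u_1=0$. Hence the positive solutions for $q^0=-\mathbf 1$ lie in $\{u_0=1\}\cup\{u_1=0\}$.

Define $x_s$ by $u_0=1/(1+s)$, $u_1=s$ and the middle equations with $t=s$. Then $L(s)x_s=\mathbf 1\pm\eta s^na_1$, and (9) holds with $D=n$.

If all signs are positive, both generators are symmetric. If $\sigma_{ij}=1$ for $i\le j$ and $\sigma_{ij}=-1$ for $i>j$, both are monotone. So neither property alone improves the exponent $1/n$.

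The next example shows that $D(V)/N(V)$ can be exponentially large.

**Example 14.** Let $k\ge1$, $n\ge2k+1$ and $V_i=\mathbb R^n$ for all $i$. Take independent functionals $u_1,\dots,u_k$ vanishing at $\mathbf 1$. Apply Lemma 11 to the $2k$ functions

$$u_1-t_1u_0,\qquad t_{i+1}u_0-t_iu_i,\quad u_{i+1}-t_{i+1}u_i\quad(1\le i<k),\qquad t_ku_k.$$

Let $\varphi_1=\varphi_2=1,\varphi_3=2,\dots$ be the Fibonacci numbers. When $u_0=1$, the first $2k-1$ functions vanish exactly when

$$t_i=s^{\varphi_{2i-1}},\qquad u_i=s^{\varphi_{2i}},\qquad\text{where } s=t_1.$$

The last function then equals $s^{\varphi_{2k+1}}$. So $u_1=0$ at every positive solution for $q^0=-b$, and (9) holds with $D=\varphi_{2k+1}$.

For $n=2k+1$, Example 4(a) and the inequality $\varphi_{2k+1}\ge\big(\frac{1+\sqrt5}{2}\big)^{2k-1}$ give

$$D(V)\ge0.4\cdot(1.25)^kN(V).$$

## 5. Stability results

We now combine the two preceding sections.

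**Theorem 15.** *Let $V_1,\dots,V_k$ be any subspaces of $\mathbb R^n$.*

*(a) The number $2\cdot71^kN(V)$ is admissible, and*

$$\tfrac12N(V)\le D(V)\le2\cdot71^kN(V).$$

*(b) If $k=1$, then $D(V)=N(V)=\max\{1,\dim V_1\}$, and this number is admissible.*

**Proof.** (a) Admissibility follows from Lemma 5, Theorem 8 and Lemma 9, since $26e<71$. For the lower bound, take subspaces $W_i$ attaining $N(V)$. If their sum is $\mathbb R^n$, lower the dimension of one of them by one. This divides the product by at most two. Now apply Proposition 12.

(b) The case $V_1=\{0\}$ is Example 4(c). Otherwise admissibility follows from Lemma 5 and Theorem 10. The lower bound is trivial if $\dim V_1=1$. It follows from Proposition 12 if $2\le\dim V_1<n$, and from Example 13 if $\dim V_1=n\ge2$. $\square$

Particular partitions give better constants.

**Corollary 16.** *(a) If $r_i=\dim V_i\ge1$ for all $i$, then $2\cdot8^kr_1\cdots r_k$ is admissible, whatever $n$ is. If the sum of the $V_i$ is direct and different from $\mathbb R^n$, then $D(V)\ge r_1\cdots r_k$.*

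*(b) If $V_i=\mathbb R^n$ for all $i$ and $1\le k\le n$, then*

$$\tfrac12\lfloor n/k\rfloor^k\le D(V)\le2(22n/k)^k.$$

*(c) The number $19^n$ is admissible for every $V$, whatever $k$ is. If $V_i=\mathbb R^n$ for all $i$, $n\ge3$ and $k\ge(n-1)/2$, then $D(V)\ge\varphi_{n-1}$.*

**Proof.** (a) Use Theorem 8 with the partition into singletons, and Proposition 12.

(b) Use Theorem 8 with a single block, together with $\binom{4n}{k}\le(4en/k)^k$. The lower bound follows from Theorem 15 and Example 4(a).

(c) Let $x\in\mathrm{Sol}(q)\setminus\mathrm{Sol}(q^0)$, with $y_i,r,w$ as in Lemma 5. The polytope $\mathrm{co}\{y_0,\dots,y_k\}$ contains $w-r-q$ but not $w-r-q^0$. Its nearest point to $w-r-q^0$ lies in a face of dimension at most $n-1$. By Carathéodory's theorem, that point is a convex combination of at most $n$ of the $y_i$.

Thus $x$ solves the problem for a hull of at most $n$ of the generators, with a vector $q'$ satisfying $\|q'-q^0\|\le\|q-q^0\|$. There are finitely many such hulls, and their solutions for $q^0$ belong to $\mathrm{Sol}(q^0)$. For each of them, Theorem 8 gives an order at most

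$$2^n\binom{4n-1}{n-1}\le(512/27)^n<19^n.$$

The lower bound is Example 14 with $\lfloor(n-1)/2\rfloor$ parameters, repeating generators if necessary. $\square$

Finally we perturb the mappings as well. Let $\mathcal P_0$ consist of the $\Psi\in\mathcal P$ with $0\in\Psi(0)$ and $\Psi(\theta x)=\Psi(x)$ for all $\theta>0$. Call $\Phi$ *homogeneous* if it has nonempty compact values and $\Phi(\theta x)=\theta\Phi(x)$ for all $\theta>0$. A mapping is *copositive* if $\langle x,y\rangle\ge0$ on its graph.

We use the distances of [3], up to a change of norm. Thus $d_o(\Phi,\Phi^0)$ is the supremum of the Hausdorff distance between $\Phi(x)$ and $\Phi^0(x)$ over unit vectors $x\ge0$. The distance $d_g$ is the integrated set distance [16, Chapter 4] between graphs:

$$d_g(\Psi,\Psi^0)=\int_0^\infty\max_{\|p\|\le\rho}\big|\operatorname{dist}(p,\operatorname{gph}\Psi)-\operatorname{dist}(p,\operatorname{gph}\Psi^0)\big|\,e^{-\rho}\,d\rho.$$

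The maximum is nondecreasing in $\rho$, so

$$\operatorname{dist}(p,\operatorname{gph}\Psi^0)\le e^{\|p\|}d_g(\Psi,\Psi^0)\qquad\text{for all } p\in\operatorname{gph}\Psi. \tag{10}$$

**Theorem 17.** *Let $\Phi^0$ be a homogeneous hull of type $V$, let $\Psi^0\in\mathcal P_0$ and $q^0\in\mathbb R^n$, and let $D$ be admissible for $V$. Consider triples $(q,\Phi,\Psi)$ with $\Phi$ homogeneous and $\Psi\in\mathcal P_0$, and put*

$$\delta=\|q-q^0\|+d_o(\Phi,\Phi^0)+d_g(\Psi,\Psi^0).$$

*Assume one of the following:*

*(a) $\mathrm{SOL}(0,\Phi^0,0)=\{0\}$;*

*(b) $\langle q^0,v\rangle>0$ for every nonzero $v\in\mathrm{SOL}(0,\Phi^0,0)$, and only copositive $\Phi$ and $\Psi$ are considered.*

*Then there is $\mu>0$ such that, for all sufficiently small $\delta$,*

$$\mathrm{SOL}(q,\Phi,\Psi)\subseteq\mathrm{SOL}(q^0,\Phi^0,\Psi^0)+\mu\,\delta^{1/D}\mathbb B.$$

**Proof.** We first bound the values of $\Psi$. A mapping in $\mathcal P_0$ has a closed graph, so all its values lie in its value at $0$. Let $\Psi^0(0)\subseteq\beta\mathbb B$. If $\Psi(0)\not\subseteq(\beta+1)\mathbb B$, convexity gives $r\in\Psi(0)$ of norm $\beta+1$. Then (10), with $p=(0,r)$, yields $\delta\ge e^{-\beta-1}$. Hence the values of $\Psi$ are uniformly bounded for small $\delta$.

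The solutions are uniformly bounded too. Otherwise there are solutions $(x^j,y^j,r^j)$ of problems with $\delta_j\to0$ and $\|x^j\|\to\infty$. By (2), $\Phi^0$ has a closed graph and is bounded on bounded sets. So, along a subsequence,

$$x^j/\|x^j\|\to v\ne0,\qquad y^j/\|x^j\|\to\bar y\in\Phi^0(v).$$

Passing to the limit in (MCP) gives $\bar y\ge0$ and $\langle\bar y,v\rangle=0$, which contradicts (a). Under (b), copositivity gives $\langle q^j,x^j\rangle\le0$. Hence $\langle q^0,v\rangle\le0$, again a contradiction.

Now let $(x,y,r)$ solve the perturbed problem, and put $w=y+r+q$. Let $\Phi_0,\dots,\Phi_k$ be the generators of $\Phi^0$. Choose $t\in T$ and $y_i\in\Phi_i(x)$ with

$$\Big\|y-y_0-\sum_it_i(y_i-y_0)\Big\|=O(\delta).$$

By (10), there is $(x',r')\in\operatorname{gph}\Psi^0$ within $O(\delta)$ of $(x,r)$.

The tuple $(x,y_0,\dots,y_k,w,x',r')$ lies in a fixed finite union of polytopes. This union is defined by a box, the inclusions $y_i\in\Phi_i(x)$ and $r'\in\Psi^0(x')$, and the complementarity of $x\ge0$ and $w\ge0$. Hoffman's lemma, applied to the map $x-x'$, moves the tuple by $O(\delta)$ within this union to one whose two $x$-components have a common value $\tilde x$.

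Keeping the same $t$, we see that $\tilde x\in\mathrm{SOL}(\tilde q,\Phi^0,\Psi^0)$ for some $\tilde q$ with $\|\tilde q-q^0\|=O(\delta)$. Since $\|x-\tilde x\|=O(\delta)$, the conclusion follows from (3). $\square$

**Remark 18.** (a) For $k=0$ we can take $D=1$. Thus, for homogeneity of degree one, the Lipschitz estimates of [3, Theorems 29 and 30] remain valid when $\Psi$ varies too. In those theorems $\Psi$ is fixed.

(b) The examples of Section 4 satisfy both (a) and (b) of Theorem 17, and they perturb only $q$. The lower bounds therefore apply to Theorem 17 as well.

(c) For $k\ge2$ we have determined $D(V)$ only up to a factor exponential in $k$. By Example 14, the constant $71$ in Theorem 15 cannot be replaced by any number below $1.25$. We do not know its best value.

## References

[1] M.S. Gowda, J.-S. Pang, Some existence results for multivalued complementarity problems, Math. Oper. Res. 17 (1992) 657–669.

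[2] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981) 206–214.

[3] R. López, Stability results for polyhedral complementarity problems, Comput. Math. Appl. 58 (2009).

[4] V.T. Hieu, Numbers of the connected components of the solution sets of monotone affine vector variational inequalities, arXiv:1803.00198.

[5] V.T. Hieu, Solution maps of polynomial variational inequalities, arXiv:1807.00321.

[6] G. Li, B.S. Mordukhovich, T.S. Phạm, New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors, Math. Program. 153 (2015) 333–362.

[7] S. Basu, A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.

[8] G. Alefeld, V. Kreinovich, G. Mayer, The shape of the solution set for systems of interval linear equations with dependent coefficients, Math. Nachr. 192 (1998) 23–36.

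[9] J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999) 213–221.

[10] M. Lejeune-Jalabert, B. Teissier, Clôture intégrale des idéaux et équisingularité, Ann. Fac. Sci. Toulouse Math. (6) 17 (2008) 781–859.

[11] B. Teissier, Variétés polaires I. Invariants polaires des singularités d'hypersurfaces, Invent. Math. 40 (1977) 267–292.

[12] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, Math. Oper. Res. 5 (1980) 186–196.

[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[14] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983) 239–277.

[15] A. Morgan, A. Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, Appl. Math. Comput. 24 (1987) 101–113.

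[16] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
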